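# Web Privacy: The Block Size Needed to Future-Proof the Meaning of a Query

Claude

*Autonomous unpublished manuscript*

***Abstract*— A block obfuscator hides a user query among $N-1$ artificial ones. In the framework of Houssiau et al., it is future-proof if an adversary who learns the broad topic of the query still cannot name the exact query. We ask whether it can also keep that adversary from learning a *narrower topic*. We answer this question in $d$-dimensional Euclidean query spaces, where the adversary receives a uniformly random point within distance $1$ of the query and must locate the query to within $r<1$. First, we build an attack that needs neither the user profile nor the obfuscator. For fixed $r$ and large $d$, it succeeds almost always until $N$ is within a subexponential factor of $N^*=(1-r^2)^{-d/2}$. Second, for all $d$, $r$ and $N\ge N^*$, we show that the smallest success probability over all profiles and obfuscators is**

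$$\Big(\sqrt{1-r^2}\;N^{-1/d}+r\sqrt{1-N^{-2/d}}\Big)^{d},$$

**up to factors polylogarithmic in $N$. For a uniform user on a large torus, a $k$-ball obfuscator with a suitable radius attains this value up to such factors. Third, when $d\ge16(1+\ln N)^3$ and the coverage radius is at least $1$, we determine the tradeoff with coverage to the same accuracy. In dimension 768, for example, every block of at most 1,000 queries lets the adversary divide the radius of the known topic by four with probability above 0.997.**

***Index Terms*— Privacy, obfuscation, optimal transport, isoperimetry.**

## I. Introduction

Search queries reveal what people worry about and what they plan to do. Query obfuscators try to protect this information by sending artificial queries along with the real ones [2]. They need no cooperation from the service, but many of them have been broken [3], [4].

Houssiau, Liénart, Hendrickx and de Montjoye [1] proposed three games for evaluating obfuscators. In the *indistinguishability* game, the adversary must find the user query in a block of $N$ queries. In the *coverage* game, they must find its topic. In the *imprecision* game, they are given its topic and must find the query. The last game models auxiliary information, and is meant to make the first two guarantees future-proof. The main theorem of [1] states that, under perfect indistinguishability and for naturally ordered topic radii, the success probabilities satisfy $\alpha_{cov}\alpha_{imp}\ge1/N$.

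Coverage is needed because hiding the exact query is not enough: a block of misspellings of one query hides nothing of interest. The same objection applies to imprecision. An adversary who knows that a query concerns health wants to learn the disease, and does not need the wording. This suggests a fourth game.

| | Find the exact query | Find a nearby point |
|---|---|---|
| No auxiliary information | Indistinguishability | Coverage |
| Broad topic known | Imprecision | **Localization** |

How large must a block be to stop an adversary from refining a topic that they already know? To our knowledge, this question has not been studied.

### A. Our Contributions

We work in $d$-dimensional Euclidean space, the idealization of text embeddings used with $d=2$ in [1]. As in the imprecision game, the auxiliary information is a uniform point in a ball around the query. Let $r<1$ be the ratio of the target radius to the radius of this ball, and let $\alpha_{loc}$ be the best success probability. For real $M\ge1$, define

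$$\theta_M=\arcsin M^{-1/d},\qquad \beta=\arcsin r,\qquad A(M,r)=\sin^d\big(\min\{\theta_M+\beta,\ \pi/2\}\big).$$

Then $A(M,r)=1$ exactly when $M\le N^*=(1-r^2)^{-d/2}$. For $N\ge N^*$, $A(N,r)$ is the expression in the abstract. We write $\ell=1+\ln N$ throughout.

First, we show that an obfuscator can come arbitrarily close to the bound of [1] and still have $\alpha_{loc}=1$ (Proposition 1).

Second, we construct an attack that applies to every obfuscator and user profile (Theorem 1). Its guarantee is exactly optimal when $N=2$ or $d=1$. We then show that the $k$-ball obfuscators of [1] nearly match it, for a uniform user on a large torus (Theorem 3). Together, these results give, for all $d\ge1$, $N\ge2$ and $0<r<1$,

$$\frac{A(N,r)}{36\,\ell^{3/2}}\ \le\ \inf\alpha_{loc}\ \le\ 25\,\ell^{2}A(N,r).\tag{1}$$

The infimum is over the query spaces, profiles and obfuscators of Section II. In particular, $N^*$ is a sharp threshold on the exponential scale (Corollary 2).

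Third, we show that requiring coverage replaces $N$ by $N\alpha_{cov}$ in $A(N,r)$, up to polylogarithmic factors. This holds when $d\ge16\ell^3$ and the coverage radius is at least the radius of the known topic (Theorem 2 and Corollary 3). Without any condition on the dimension, the statement is false.

## II. Obfuscator and Adversary Model

### A. Setup and Assumptions

We use the notation of [1]. The user query $X$ has distribution $T_X$, called the profile. The obfuscator outputs a block $Z$ of $N\ge2$ distinct queries, with $Z_I=X$. We make the following assumptions.

1) The query space $\mathcal Q$ is $\mathbb R^d$, or a flat torus $(\mathbb R/\Lambda\mathbb Z)^d$ with $\Lambda>2N$. The semantic distance $d_S$ is the Euclidean one, and topics are closed balls $B[x,R]$.
2) The auxiliary information, or *hint*, is $Q=X+W$. Here $W$ is independent of $(X,Z)$ and has the uniform distribution $\mu$ on the unit ball $B$.
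3) The profile and the obfuscator are arbitrary, and the adversary is computationally unbounded.

Assumption 1) is a continuous version of the experimental setting of [1]. Section VII-C transfers our attack to countable grids.

Assumption 2) is the hint of the imprecision game, with lengths scaled so that $R_{imp}=1$. As in the tradeoff of [1], we take the coverage radius to satisfy $R_{cov}\ge1$.

It suffices to construct attacks in $\mathbb R^d$. Indeed, in each coordinate of the torus, the $N$ arcs of length $2$ centered at the queries leave some point uncovered. Cutting the torus at these points gives a cube that contains every ball $B[Z_i,1]$, and distances in the cube dominate distances on the torus.

### B. Geometric Tools

Let $\mathbb S^{d+1}$ be the unit sphere of $\mathbb R^{d+2}$, with its uniform probability measure. A cap of angular radius $\phi\in[0,\pi]$ has measure

$$F(\phi)=\frac{\int_0^\phi\sin^du\,du}{\int_0^\pi\sin^du\,du}.$$

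We set $F(\phi)=1$ for $\phi>\pi$. We use three classical facts [5], [6].

- *Archimedes' projection.* The first $d$ coordinates of a uniform point of $\mathbb S^{d+1}$ have distribution $\mu$. Hence $F(\phi)=\mu\{w:w_1\ge\cos\phi\}$.
- *Spherical isoperimetry.* If a closed subset of $\mathbb S^{d+1}$ has measure $F(\phi)>0$, the points within angle $\beta$ of it have measure at least $F(\phi+\beta)$.
- *Brunn–Minkowski.* Nonempty compact sets $K,K'\subset\mathbb R^d$ satisfy $\operatorname{vol}(K+K')^{1/d}\ge\operatorname{vol}(K)^{1/d}+\operatorname{vol}(K')^{1/d}$.

The following estimates are proved in the appendix. We extend $A$ by setting $A(M,x)=1$ for $x\ge1$.

*Lemma 1:* Let $M\ge1$ and $0<\phi\le\pi/2$.

(i) $A(M,r)$ is nonincreasing in $M$, and $M\,A(M,r)$ is nondecreasing in $M$. In particular, $A(M,r)\ge1/M$.

(ii) For $\gamma\ge1$, $A(M,\gamma r)\le\gamma^{2\ln M}A(M,r)$.

(iii) $F(\phi)\le\frac12\sin^d\phi$. If $\sin^d\phi\ge1/N$, then $F(\phi)\ge\sin^{d+1}\phi/(12\sqrt\ell)$.

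## III. A Fourth Privacy Requirement

### A. Localization

An adversary who knows a broad topic containing the query should find it hard to name a narrow one.

*Privacy game:* Let $\mathcal M:\mathcal Q^N\times\mathcal Q\to\Delta(\mathcal Q)$ be a randomized adversary, and let $0<r<1$.

1) Draw $X$ and the block $Z=\mathcal O(X)$;
2) Draw the hint $Q=X+W$;
3) $WinLOC^{\mathcal O,r}_{\mathcal M}=\big(d_S(\mathcal M(Z,Q),X)\le r\big)$.

We define $\alpha_{loc}=\sup_{\mathcal M}\mathbb P[WinLOC^{\mathcal O,r}_{\mathcal M}]$. Taking $r=0$ gives $\alpha_{imp}$. Removing the hint and taking $r=R_{cov}$ gives $\alpha_{cov}$.

All our defenses rely on one counting bound. For a block $z$, let $L(z)$ be the largest number of its queries in a ball of radius $r$, and let

$$U(z)=\operatorname{vol}\Big(\bigcup_iB[z_i,1]\Big)\Big/\operatorname{vol}(B).$$

Suppose that the obfuscator is perfectly indistinguishable, that is, $I$ is uniform and independent of $Z$. Then every adversary satisfies

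$$\mathbb P\big[WinLOC^{\mathcal O,r}_{\mathcal M}\mid Z=z\big]\le\frac{L(z)\,U(z)}{N}.\tag{2}$$

Indeed, the pair $(I,Q)$ has density at most $1/(N\operatorname{vol}B)$, the hint lies in the union of the balls, and each answer is correct for at most $L(z)$ indices. The bound also holds for $r=0$, with $L(z)=1$.

### B. Localization Does Not Follow From the Other Requirements

Consider a uniform user on a torus and a fixed pattern of distinct points $x_1,\dots,x_N$. The *translation obfuscator* draws $I$ uniformly and sends $Z_j=X-x_I+x_j$. Since $X-x_I$ is independent of $I$, it is perfectly indistinguishable.

*Proposition 1:* Let $k$ divide $N$, and let $\eta>0$. For a uniform user on a large enough torus, some perfectly indistinguishable obfuscator has

$$\alpha_{cov}=\frac1k,\qquad\alpha_{cov}\,\alpha_{imp}\le\frac{1+\eta}{N},\qquad\alpha_{loc}=1.$$

*Proof:* Use a pattern of $k$ groups of $N/k$ points. Place each group in a ball of radius $\epsilon\le r$, with different groups more than $2R_{cov}$ apart. A ball of radius $R_{cov}$ can contain one group but cannot meet two, so $\alpha_{cov}=1/k$. By (2), $\alpha_{imp}\le k(1+\epsilon)^d/N$, which gives the second claim for small $\epsilon$. Finally, the hint identifies the group of $X$, and the adversary answers with its center. □

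Imprecision can therefore be obtained from near-duplicates alone. To resist localization, an obfuscator must spread its queries further apart, which in turn helps the hint to separate them.

## IV. A Universal Adversary

### A. The Transport Adversary

A blind guess finds the user query with probability $1/N$. We first obtain this same probability with an answer that is a *1-Lipschitz function of the hint*. Isoperimetry then turns this small probability of being exactly right into a much larger probability of being nearly right.

The construction combines two standard tools: the equal-mass partitions of semi-discrete optimal transport [7], and the nonexpansiveness of proximal maps [8], [9].

*Proposition 2:* Let $z_1,\dots,z_N\in\mathbb R^d$ be distinct. Let $\nu$ be a probability distribution with a density and a finite first moment, and let $\tau>0$. There are closed sets $C_1,\dots,C_N$ with $\nu(C_i)=1/N$, and a 1-Lipschitz map $g:\mathbb R^d\to\mathbb R^d$, such that $g(z_i+\tau c)=z_i$ for all $c\in C_i$. Consequently, for all $i$ and $w$,

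$$|g(z_i+w)-z_i|\le\operatorname{dist}(w,\tau C_i).\tag{3}$$

*Proof:* For $\psi\in\mathbb R^N$, let

$$H(\psi)=\int\max_j\big(\langle c,z_j\rangle-\psi_j\big)\,d\nu(c),$$

and let $C_i$ be the set of points $c$ at which index $i$ attains the maximum. Ties have measure zero, so $H$ is differentiable with $\partial_iH=-\nu(C_i)$.

We have $H(\psi)\ge-\min_j\psi_j-\text{const}$, so $H$ attains a minimum on the hyperplane $\sum_j\psi_j=0$. Fix such a minimizer $\psi$. All partial derivatives are equal there, which gives $\nu(C_i)=1/N$.

Given $q$, choose a probability vector $a$ that minimizes

$$\frac12\Big|q-\sum_ja_jz_j\Big|^2+\tau\langle\psi,a\rangle,$$

and set $y=\sum_ja_jz_j$. By convexity, $a$ is a minimizer if and only if

$$\Big\langle q-y,\ \sum_ja'_jz_j-y\Big\rangle\le\tau\langle\psi,a'-a\rangle\quad\text{for all probability vectors }a'.\tag{4}$$

Take two solutions $(q,a,y)$ and $(q',a',y')$, and test each against the other in (4). Adding the two inequalities gives $|y-y'|^2\le\langle q-q',y-y'\rangle$. Thus $g(q)=y$ is well defined and 1-Lipschitz.

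For $q=z_i+\tau c$ and $a$ concentrated on $i$, condition (4) reads $\langle c,z_j-z_i\rangle\le\psi_j-\psi_i$ for all $j$. This is the definition of $c\in C_i$. □

### B. A Lower Bound for Every Obfuscator

*Theorem 1:* For every block $z$ of $N$ queries there is a map $g$, depending only on $z$ and $r$, such that for every $i$,

$$\mathbb P\big[d_S(g(z_i+W),z_i)\le r\big]\ \ge\ \max\Big\{F\big(F^{-1}(1/N)+\beta\big),\ \big(r+(1-r)N^{-1/d}\big)^d\Big\}.\tag{5}$$

Hence $\alpha_{loc}$ is at least the right-hand side of (5), for every profile and obfuscator. If $N=2$ or $d=1$, this value equals $\inf\alpha_{loc}$.

*Proof:* We apply Proposition 2 with $\nu=\mu$ and two values of $\tau$, and keep the map with the better guarantee.

First take $\tau=\cos\beta$. Let $\tilde C_i\subset\mathbb S^{d+1}$ be the set of points whose first $d$ coordinates lie in $C_i$. This set has measure $1/N$. Write $W$ as the projection of a uniform point $\tilde W\in\mathbb S^{d+1}$.

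By spherical isoperimetry, with probability at least $F(F^{-1}(1/N)+\beta)$ there is a point $\tilde c\in\tilde C_i$ with $\langle\tilde W,\tilde c\rangle\ge\cos\beta$. In that case,

$$|\tilde W-\tau\tilde c|^2\le1-2\cos^2\beta+\cos^2\beta=r^2.$$

Projecting gives $\operatorname{dist}(W,\tau C_i)\le r$, and (3) yields the first bound.

Next take $\tau=1-r$. By (3), the attack succeeds whenever $W\in(1-r)(C_i\cap B)+rB$. This set is contained in $B$, so Brunn–Minkowski yields the second bound.

For the last claim, use a translation obfuscator on a large torus. Take $N$ collinear points with spacing $2r+\epsilon$, so that $L(z)=1$, and let $\epsilon\to0$ in (2). If $N=2$, then $U(z)/2$ tends to $\mu\{w_1\le r\}=F(\pi/2+\beta)$. If $d=1$, then $U(z)/N$ tends to $r+(1-r)/N$. □

The guarantee holds for each block and each position of the user query. It is therefore unaffected by how realistic the artificial queries are, or by keeping the obfuscator secret.

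*Corollary 1:* The right-hand side of (5) is at least $A(N,r)/(36\ell^{3/2})$. If $N\le N^*$, it is also at least

$$1-\tfrac12\sin^d(\theta_N+\beta).\tag{6}$$

*Proof:* By Lemma 1(iii), $F(\theta_N)\le1/N$. The first term of (5) is thus at least $F(\theta_N+\beta)$. If $N\le N^*$, then $\theta_N+\beta\ge\pi/2$, and (6) follows from $F(\phi)=1-F(\pi-\phi)$ and Lemma 1(iii).

For the first claim, let $\lambda=N^{-1/d}$ and $\phi=\min\{\theta_N+\beta,\pi/2\}$. Since $\sin\phi\ge\lambda$, Lemma 1(iii) gives $F(\phi)\ge\lambda A(N,r)/(12\sqrt\ell)$. This suffices when $\lambda\ge1/(3\ell)$.

Otherwise $\lambda<1/e$, so $d<\ell$ and $d\lambda<1/3$. As $\sin\phi\le r+\lambda$, the second term of (5) is then at least

$$(1-\lambda)^d(r+\lambda)^d\ge\tfrac23A(N,r).\qquad\square$$

## V. Coverage-Localization Tradeoff

Coverage forces an obfuscator to spend queries on distant topics, which the hint rules out. Under perfect indistinguishability, about $N\alpha_{cov}$ queries remain. Theorem 2 shows that, in high dimension, this number acts as the effective block size of any obfuscator.

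*Theorem 2 (Coverage-Localization Tradeoff):* Let $d\ge16\ell$ and $R_{cov}\ge1$. For every profile and obfuscator, with $M=N\alpha_{cov}$,

$$\alpha_{loc}\ \ge\ (2M)^{-8\sqrt{\ell/d}}\cdot\frac{A(M,r)}{288\,\ell^{3/2}}.$$

In particular, if $d\ge16\ell^3$, then

$$\alpha_{loc}\ \ge\ \frac{A(N\alpha_{cov},r)}{2200\,\ell^{3/2}}.\tag{7}$$

*Proof:* Random guessing shows that $M\ge1$. Let $n=\lfloor\sqrt{d/(16\ell)}\rfloor\ge1$, so that $1/n\le8\sqrt{\ell/d}$ and $d/(8n^2)\ge2\ell$. We extract small, separated clusters from the block and attack each one with Theorem 1.

*Step 1: Discarding unlikely queries.* For a block $z$, let $p_i=\mathbb P[I=i\mid Z=z]$. Let $\kappa(z)$ be the largest $p$-mass of a unit ball centered at a query of $z$. Answering with the center of that ball is a coverage attack, so $\mathbb E\,\kappa(Z)\le\alpha_{cov}$.

Call $z_i$ *heavy* if $p_i\ge\kappa(z)/(2M)$. The other queries have total mass at most $N\kappa(z)/(2M)$. Hence $X$ is heavy with probability at least $1/2$.

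*Step 2: Forming clusters.* We use the ball-growing technique of [10]. Pick a remaining heavy query, and let $P_t$ be the mass of the remaining heavy queries within distance $t/n$ of it. Since $P_n\le\kappa(z)\le2MP_0$, some $t\in\{0,\dots,n-1\}$ satisfies

$$P_{t+1}\le(2M)^{1/n}P_t.$$

Make a cluster of the queries counted by $P_t$, remove all those counted by $P_{t+1}$, and repeat until no heavy query remains.

Distinct clusters are more than $1/n$ apart. Each has mass at most $\kappa(z)$, and so contains at most $2M$ queries. The clusters retain at least a fraction $(2M)^{-1/n}$ of the heavy mass. Thus $X$ lies in a cluster with probability at least $\frac12(2M)^{-1/n}$.

*Step 3: The attack.* If exactly one cluster meets $B[Q,1]$, the adversary applies to $Q$ the map that Theorem 1 gives for that cluster. For a singleton cluster, they return its only point. In all other cases they answer arbitrarily.

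Condition on $Z=z$ and on $X=z_i$, where $z_i$ lies in a cluster. By (5), Corollary 1 and Lemma 1(i), the map of that cluster succeeds with probability at least

$$G=\max\Big\{\frac1N,\ \frac{A(2M,r)}{36\ell^{3/2}}\Big\}\ \ge\ \frac{A(M,r)}{72\ell^{3/2}}.$$

Two unit balls whose centers are more than $1/n$ apart intersect inside a ball of radius $\sqrt{1-1/(4n^2)}$. Another cluster therefore meets $B[Q,1]$ with probability at most

$$Ne^{-d/(8n^2)}\le Ne^{-2\ell}\le\frac1{2N}\le\frac G2.$$

It follows that $\alpha_{loc}\ge\frac14(2M)^{-1/n}G$, which is the first claim.

Finally, $\ln(2M)\le\ell$. If $d\ge16\ell^3$, the first factor in the theorem is thus at least $e^{-2}$, which gives (7). □

As $r\to0$, $A(N\alpha_{cov},r)$ tends to $1/(N\alpha_{cov})$, the bound on imprecision in [1]. For $\ln M\le d$, a Taylor expansion gives

$$\ln A(M,r)=-\Big(\sqrt{\ln M}-r\sqrt{d/2}\Big)_+^2+O\big((\ln M)^2/d\big).$$

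Protecting a topic of radius $r$, rather than the exact query, therefore subtracts about $r\sqrt{d/2}$ from $\sqrt{\ln(N\alpha_{cov})}$.

## VI. Meeting the Bounds

### A. $k$-Ball Obfuscators

For a uniform user on a torus, the $k$-ball obfuscator of [1] with radius $s$ works as follows. Its key consists of $k$ centers. One of them, at a random position in the key, is uniform in $B[X,s]$, and the others are uniform on the torus. Each artificial query is drawn by choosing a center uniformly, then a uniform point within distance $s$ of it. The user query is inserted at a uniform position.

By translation invariance, the centers are independent and uniform. Given the centers, $X$ has the same distribution as an artificial query. Given the key and $I$, the block thus consists of $N$ independent queries with a common distribution that does not depend on $I$. This gives perfect indistinguishability.

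We show that the right radius is slightly larger than $r(N/k)^{1/d}$. At that radius, a narrow topic inside a key ball contains about one query on average.

*Theorem 3:* Let $1\le k\le N$, and set

$$M=N/k,\qquad m=\lceil4\ln N\rceil+1,\qquad r'=\frac{m+1}{m-1}\,r,\qquad s=r'M^{1/d}.$$

For a uniform user on every sufficiently large torus, the $k$-ball obfuscator of radius $s$ satisfies

$$\alpha_{cov}\le\frac{2M+\ln k}{N},\qquad\alpha_{loc}\le25\,\ell^2A(M,r).$$

To control all narrow topics at once without a factor that depends on $d$, we use a variant of the core-set argument of Bădoiu and Clarkson [11]. For a sequence $x_1,\dots,x_j$, write $\bar x_j=\sum_{t\le j}t\,x_t\big/\sum_{t\le j}t$.

*Lemma 2:* Let $Y$ be a nonempty finite subset of a ball of radius $r$ in $\mathbb R^d$. There are $j\le m$ and $x_1,\dots,x_j\in Y$, not necessarily distinct, such that $Y\subset B[\bar x_j,r']$.

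*Proof:* Suppose not. Starting from any $x_1\in Y$, choose $x_{j+1}\in Y$ with $|x_{j+1}-\bar x_j|>r'$, for $j=1,\dots,m$. The quantities $V_j=\sum_{t\le j}t\,|x_t-\bar x_j|^2$ satisfy

$$V_{j+1}-V_j=\frac{j(j+1)}{j+2}\,|x_{j+1}-\bar x_j|^2>(j-1)\,r'^2.$$

Hence

$$V_{m+1}>\frac{m(m-1)}2\,r'^2\ge\frac{(m+1)(m+2)}2\,r^2.$$

However, a weighted mean minimizes the weighted sum of squared distances. Comparing it with the center of the ball that contains $Y$ gives $V_{m+1}\le\frac{(m+1)(m+2)}2r^2$, a contradiction. □

*Proof of Theorem 3:* Call a key *good* if its centers are pairwise more than $2s+2R_{cov}$ apart. Take $\Lambda>2s+2R_{cov}$ so large that the key is good with probability at least $1-1/(4N)$.

Fix a good key. Each key ball carries Euclidean coordinates. A ball of radius at most $R_{cov}$ meets at most one key ball, and the intersection lies in a Euclidean ball of the same radius in these coordinates.

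*Step 1: Coverage.* The number $N_j$ of queries in the $j$th key ball is binomial with mean $M$. By Jensen's inequality,

$$\mathbb E\max_jN_j\le\ln\big(k\,\mathbb Ee^{N_1}\big)\le\ln k+(e-1)M.$$

Accounting for bad keys, $N\alpha_{cov}\le\ln k+(e-1)M+\frac14\le2M+\ln k$.

*Step 2: Volume.* We claim that $U(Z)\le\frac32NA(M,r')$. This is trivial if $A(M,r')=1$. Otherwise, let

$$\phi=\theta_M+\arcsin r'<\pi/2,\qquad S=\sin\phi/\sin\theta_M.$$

By the law of sines, there is a triangle with sides $1,s,S$ and opposite angles $\theta_M$, $\arcsin r'$, $\pi-\phi$. Thus $S^2=s^2+2s\cos\phi+1$.

It follows that $|x+w|\le S$ whenever $|x|\le s$, $|w|\le1$ and $\langle w,x\rangle\le|x|\cos\phi$. So all but a fraction at most $F(\phi)$ of each ball $B[Z_i,1]$ lies within distance $S$ of a center. By Lemma 1(iii),

$$U(Z)\le kS^d+NF(\phi)\le\tfrac32N\sin^d\phi,$$

as claimed. Since $r'/r\le1+1/(2\ln N)$, Lemma 1(ii) now gives $U(Z)\le\frac32eNA(M,r)$.

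*Step 3: Multiplicity.* Note that $4\le m\le4\ell-2$, and let $h=\lceil(m+1)\ell\rceil\ge9$.

Fix a sequence of at most $m$ indices, and condition on the corresponding queries. If they lie in one key ball, form their weighted mean as in Lemma 2. Each other query independently falls in that key ball, within Euclidean distance $r'$ of this mean, with probability at most $(r'/s)^d/k=1/N$. The probability that at least $h$ of them do so is at most

$$\binom NhN^{-h}\le\frac1{h!}\le e^{-h}.$$

There are at most $2N^m$ sequences, so this happens for some sequence with probability at most $2e^{-m-1}/N\le1/(50N)$. Outside this event, Lemma 2 gives

$$L(Z)\le m+h-1\le4\ell^2+3\ell-2\le6\ell^2.$$

*Step 4: Conclusion.* By (2) and $A(M,r)\ge1/N$,

$$\alpha_{loc}\le9e\,\ell^2A(M,r)+\frac1{4N}+\frac1{50N}\le25\,\ell^2A(M,r).\qquad\square$$

### B. Consequences

Corollary 1 and Theorem 3 with $k=1$ prove (1). They also determine the block size at which protection begins.

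*Corollary 2:* Fix $r,\epsilon\in(0,1)$. Let $N_\epsilon$ be the smallest block size for which some query space, profile and obfuscator in dimension $d$ have $\alpha_{loc}\le\epsilon$. As $d\to\infty$,

$$\ln N_\epsilon=\frac d2\ln\frac1{1-r^2}+O\big(\sqrt{d\ln d}\big).$$

*Proof:* Let $x=\theta_N+\beta-\pi/2$, so that $\sin^d(\theta_N+\beta)=\cos^dx\le e^{-dx^2/2}$. As a function of $(\ln N)/d$, the angle $x$ is smooth and decreasing. It vanishes at $N=N^*$, with nonzero derivative.

Hence there is a constant $C=C(r)$ such that, for large $d$, $|\ln(N/N^*)|\ge C\sqrt{d\ln d}$ implies $\cos^dx\le d^{-3}$. Below this window, (6) gives $\alpha_{loc}\ge1-d^{-3}$. At the first integer above it, $\ell=O(d)$, and Theorem 3 gives $\alpha_{loc}=O(1/d)$. □

*Corollary 3:* Each obfuscator of Theorem 3 satisfies $\alpha_{loc}\le50\,\ell^3A(N\alpha_{cov},r)$. If $d\ge16\ell^3$, it therefore minimizes $\alpha_{loc}$ up to a factor $O(\ell^{9/2})$, among all obfuscators with the same block size and no larger $\alpha_{cov}$.

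*Proof:* Theorem 3 gives $N\alpha_{cov}\le2\ell M$. By Lemma 1(i), $A(M,r)\le2\ell A(N\alpha_{cov},r)$, which proves the first claim. The second follows from (7) and the monotonicity of $A$. □

Some condition on the dimension is necessary in (7). Take $r=0.95$, $R_{cov}=1$, $k=1$ and $N=4^d$. Here $3.2^d<N^*<3.21^d$, so Theorem 3 makes $\alpha_{loc}$ exponentially small in $d$. On the other hand, a unit ball can be covered by at most $(1+2/r)^d<3.11^d$ balls of radius $r$. Step 3 then gives $N\alpha_{cov}\le6\ell^2\,3.11^d+1$. For large $d$ this is below $N^*$, so $A(N\alpha_{cov},r)=1$ and (7) fails.

### C. Application

In the plane, the threshold for $r=1/2$ is $N^*=4/3$, so it cannot be seen in two-dimensional experiments.

In dimension $768$, a common size for text embeddings, the threshold is about $10^{48}$ for $r=1/2$ and about $6\times10^{10}$ for $r=1/4$. With $r=1/4$ and $N\le1000$, the bound (6) gives $\alpha_{loc}>0.997$ for every obfuscator. This figure does not involve the large constants of (1).

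## VII. Discussion

### A. Related Definitions of Privacy

In location privacy, Shokri et al. [12] evaluate mechanisms by the distance error of an optimal attack, and Dewri [13] considers attackers who know the approximate location of the user. Our game brings these two ideas to the block model of [1]. We are not aware of earlier bounds on the block size that it requires.

### B. Related Bounds

Exponential growth in $d$ has an elementary explanation. An adversary who returns any query consistent with the hint fails with probability at most $N(1-r^2/4)^{d/2}$, by a union bound. For small $r$, this gives about a quarter of the exponent in Corollary 2. It says nothing about larger blocks.

The location of the threshold has a precedent for Gaussian noise of variance $\sigma^2$. The relation between mutual information and minimum mean-square error [14], together with the single-crossing property [15], [16], bounds the mean-square error of an $N$-point input by $d\sigma^2(1-N^{-2/d})$. This controls an average under a known prior. Theorem 1 gives a probability for each query, and (1) describes the small success probabilities beyond the threshold.

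The map in Proposition 2 is a least-squares fit with a linear penalty, like the $Q$-aggregate of Dai, Rigollet and Zhang [17]. The difference is that we choose the penalty by transporting the noise distribution to the block. Khribch and Chérief-Abdellatif [18] study another transport estimator, which maps the distribution of the observation to the prior, through its integrated squared risk.

For queries more than $2r$ apart, the second term of (5) is a volume estimate for unions of balls, of the kind used by Bezdek and Naszódi [19]. Step 3 of Theorem 3 constructs a multiple packing. Random constructions of such packings are well studied, for instance by Zhang and Vatedka [20].

### C. Other Hints and Query Spaces

*Gaussian hints.* Let $W\sim\mathcal N(0,\sigma^2I_d)$ on $\mathbb R^d$, and let $\Phi$ be the standard normal distribution function. Gaussian isoperimetry [6] states that $W$ lies within distance $t$ of a closed set of probability $p$ with probability at least $\Phi(\Phi^{-1}(p)+t/\sigma)$. Proposition 2 with $\tau=1$ therefore gives a single map $g$ such that, for all $i$ and all $t\ge0$,

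$$\mathbb P\big[|g(z_i+W)-z_i|\le t\big]\ge\Phi\big(\Phi^{-1}(1/N)+t/\sigma\big).$$

With probability at least $1-\delta$, the squared error is then at most $2\sigma^2\big(\sqrt{\ln N}+\sqrt{\ln(1/\delta)}\big)^2$. This never exceeds the bound $4\sigma^2\ln(N/\delta)$ of [17, Cor. 3.1], and is asymptotically half of it for fixed $\delta$. The result of [17] is more general, as it allows sub-Gaussian noise and means outside the block.

*Nonuniform hints.* Suppose that, given $(X,Z)$, the hint has density at most $D$ times the uniform density on $B[X,1]$. Our attack is a fixed map, so its failure probability grows by a factor of at most $D$.

*Countable spaces.* Let $\mathcal Q$ be a cubic grid of mesh $\delta$, with $b=\delta\sqrt d/2<1$, and let the hint be uniform on the grid points of $B[X,1]$. This is an instance of the model of [1]. The adversary can replace the hint by a uniform point of its grid cell. The result is uniform on a set that contains $B[X,1-b]$ and is contained in $B[X,1+b]$. Its total variation distance from $X+W$ is at most

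$$1-\Big(\frac{1-b}{1+b}\Big)^d\le d^{3/2}\delta.$$

After rounding the answer to the grid, (5) holds for target radius $r+b$, with an additive loss of $d^{3/2}\delta$.

*Other distances.* The geometry matters. With the $\ell_\infty$ distance and a hint uniform in a cube, (2) shows that $N$ points along a coordinate axis bring $\alpha_{loc}$ down to $r+(1-r)/N+\epsilon$, for any $\epsilon>0$ and in every dimension.

### D. Future Work

Three questions remain open.

1) The two sides of (1) differ by a factor $O(\ell^{7/2})$. We know the exact value only for $N=2$ and for $d=1$.
2) We have not determined the tradeoff with coverage when $N$ is exponential in $d$.
3) Real queries and hints need not fill the embedding space. Our numerical examples describe the model, and the dimension that is relevant for real data would have to be measured.

## VIII. Conclusion

An obfuscator can protect the exact query against auxiliary information while revealing its meaning. We formalized this risk as the localization game. For Euclidean query spaces with uniform hints, we determined the best possible protection up to polylogarithmic factors, and showed that suitably tuned $k$-ball obfuscators achieve it for a uniform user on a large torus. In this model, stopping an adversary from shrinking a known topic by a fixed ratio $r$ takes $(1-r^2)^{-d/2+o(d)}$ queries per block, whatever the design of the obfuscator.

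## Appendix: Proof of Lemma 1

Let $\lambda=M^{-1/d}=\sin\theta_M$.

(i) The first claim holds because $\theta_M$ decreases with $M$. The quantity $(MA(M,r))^{1/d}$ equals $1/\lambda$ for $M\le N^*$, and $\sqrt{1-r^2}+r\sqrt{\lambda^{-2}-1}$ for $M\ge N^*$. It is continuous and increasing in $M$, and equals $1$ at $M=1$.

(ii) Let $f(x)=A(M,x)^{1/d}$. This function is continuous, and constant for $x\ge\cos\theta_M$. For $0<x<\cos\theta_M$, we have $f(x)=\lambda\sqrt{1-x^2}+x\cos\theta_M$. On this interval $f'(x)\le\cos\theta_M$, and $f(x)/x$ decreases to $1/\cos\theta_M$. Hence

$$\frac{xf'(x)}{f(x)}\le\cos^2\theta_M=1-M^{-2/d}\le\frac{2\ln M}d.$$

Integrating with respect to $\ln x$ gives the claim.

(iii) The cap $\{w\in B:w_1\ge\cos\phi\}$ lies in a half-ball of radius $\sin\phi$ centered at $(\cos\phi,0,\dots,0)$. This gives the upper bound.

For the lower bound, let $y=\sin\phi$. The numerator of $F(\phi)$ equals $\int_0^yx^d(1-x^2)^{-1/2}dx$. For $x\in[ye^{-1/(d+1)},y]$, the assumption $y^d\ge1/N$ gives $1-x^2\le-2\ln x\le2\ell/d$. The numerator is therefore at least

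$$(1-e^{-1})\,\frac{y^{d+1}}{d+1}\sqrt{\frac d{2\ell}}.$$

Since $\cos u\le e^{-u^2/2}$ for $|u|\le\pi/2$, the denominator is at most $\sqrt{2\pi/d}$. Thus

$$F(\phi)\ge\frac{1-e^{-1}}{4\sqrt\pi}\cdot\frac{y^{d+1}}{\sqrt\ell}\ge\frac{y^{d+1}}{12\sqrt\ell}.\qquad\square$$
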